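\documentclass[11pt]{amsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=cyan]{hyperref}

\newtheorem{proposition}{Proposition}[section]

\title[Endpoints of a confounding interval]{Endpoints of a confounding interval: \\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Unmeasured confounding, Correlation, Sensitivity analysis}

\begin{document}

\begin{abstract}
A confounding interval records how far a regression slope can move under adjustment for unmeasured covariates, given bounds on two coefficients of determination and one correlation. Knaeble, Osting, and Abramson stated that its endpoints are attained on an explicit finite list of points. That statement is false as printed: in a small example the list misses both endpoints. Here we correct the list and give a short proof that the corrected list works for all inputs. The proof has three cases and uses no Lagrange multipliers. Its main step is that a simple root of a quadratic survives a small perturbation. We also determine exactly which bounds on the correlation guarantee the original conclusion. They include the default bounds $-1$ and $1$.
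\end{abstract}

\maketitle

\section{Introduction}
\label{int}
A slope estimated from observational data may change, or even reverse, once an omitted covariate is taken into account. Sensitivity analysis asks how large the change can be \citep{Corn}. For least-squares regression, \citet{KOA}, henceforth KOA, posed this question as a non-convex optimization problem in three variables. Their main result, Proposition 2.2, reduces the problem to a finite list of candidate points. In this paper we give a simpler proof of such a reduction. The proposition cannot be proved as printed, because it has counterexamples. We prove it with a corrected list, under the same hypotheses and with the same conclusion.

The setting is the model
\begin{equation}
\label{model}
y=\beta_{0|w}+\beta_{x|w}x+\beta_1w_1+\cdots+\beta_pw_p+\varepsilon,
\end{equation}
fit by least squares to $n$ observations, of which only the $x$ and $y$ values are available. Their standard deviations are $\sigma_x,\sigma_y>0$ and their correlation is $\rho=\rho_{xy}\in[-1,1]$. Let $\hat x$ and $\hat y$ be the fitted values from regressing $x$ and $y$ on $w=\{w_1,\dots,w_p\}$ and a constant. Let $R^2_{wx}$ and $R^2_{wy}$ be the coefficients of determination of these two regressions, and let $\rho_{\hat x\hat y}$ be the correlation of $\hat x$ with $\hat y$. We abbreviate
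\[
r=R_{wx}\geq0,\qquad s=R_{wy}\geq0,\qquad t=\rho_{\hat x\hat y},
\]
allowing $t$ any value in $[-1,1]$ when $rs=0$, and we put
\[
A=1-r^2,\qquad B=1-s^2,\qquad C=\rho-rst.
\]

\begin{proposition}
\label{formula}
If $r<1$ then
\begin{equation}
\label{eq1}
\beta_{x|w}=\frac{\sigma_y}{\sigma_x}\,f,\qquad\textrm{where}\quad f=\frac{C}{A}=\frac{\rho-rst}{1-r^2}.
\end{equation}
\end{proposition}

This is Proposition 1.1 of KOA, who trace it to \citet{KD}. Appendix~\ref{ap:1} derives it by the classical residual argument of \citet{FW}.

Correlations and coefficients of determination also serve as sensitivity parameters for \citet{Frank}, \citet{HHH}, and \citet{CH}. \citet{FZ} optimize over such parameters with a grid search, using linearity in one parameter to confine the search to the boundary. The finite reduction of KOA is used by \citet{BB} and \citet{KH}. The only earlier argument for it that we know is that of KOA, which examines the fifteen sets of at most three active constraints and treats the hardest with a Lagrange multiplier. The error is in that step. We keep their idea of asking which constraints are active, and five of their seven families of points. A tie-breaking rule reduces the analysis to three cases, and a double-root argument replaces the multiplier.

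Section~\ref{meth} states the results, which are proved in the appendix. Section~\ref{app} works through a counterexample. Section~\ref{disc} locates the error, notes its consequences, and describes a connection with work of \citet{Erickson}. All references to KOA are to the arXiv version of August 2019; we have not examined the journal text or the accompanying software.

\section{Methods}
\label{meth}
The analyst supplies bounds
\begin{equation}
\label{box}
0\leq l_x\leq r\leq u_x<1,\qquad 0\leq l_y\leq s\leq u_y<1,\qquad -1\leq l_t\leq t\leq u_t\leq1,
\end{equation}
where a lower bound may equal the corresponding upper bound. One more constraint is imposed by the geometry of least squares. The following form of KOA's Proposition 2.1 is proved in Appendix~\ref{ap:2}.

\begin{proposition}
\label{prop2}
Every data set satisfies
\begin{equation}
\label{nonline}
C^2\leq AB.
\end{equation}
Conversely, if $p\geq2$ and $n>p+2$, then any $r,s\in[0,1)$ and $\rho,t\in[-1,1]$ satisfying \eqref{nonline} arise from some data set.
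\end{proposition}

KOA write \eqref{nonline} as $t\in[\alpha_-,\alpha_+]$ with $\alpha_\pm=(\rho\pm\sqrt{AB})/(rs)$. The two forms agree when $rs>0$, and \eqref{nonline} also covers $rs=0$. Call a point $(r^2,s^2,t)$ \emph{feasible} if it satisfies \eqref{box} and \eqref{nonline}. We assume that the set $\Omega$ of feasible points is nonempty. It is compact and $\beta_{x|w}$ is continuous on it, so we may define
\[
l=\min_\Omega\beta_{x|w}\qquad\textrm{and}\qquad u=\max_\Omega\beta_{x|w}.
\]
The interval $[l,u]$ is the \emph{confounding interval}.

Two new candidate points are needed when
\begin{equation}
\label{exc}
0<u_t<\rho<1\qquad\textrm{or}\qquad -1<\rho<l_t<0.
\end{equation}
Let $b=u_t$ in the first case and $b=l_t$ in the second, and put
\begin{equation}
\label{cm}
c=\operatorname{sgn}(\rho)\sqrt{\frac{\rho^2-b^2}{1-b^2}},\qquad m=\frac{\rho-c}{b}.
\end{equation}
Let $z_+$ and $z_-$ be the roots of $z^2-(1+m^2-c^2)z+m^2=0$. Our main result is the following.

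\begin{proposition}
\label{prop3}
Write $q^2_\pm(a_2,a_1,a_0)$ for the squares of the roots $(-a_1\pm\sqrt{a_1^2-4a_2a_0})/(2a_2)$. Let $S$ be the set of feasible points $(r^2,s^2,t)$ of the forms
\begin{subequations}
\label{list}
\begin{align}
\label{Sa}
&\left(q_\pm^2(-b_yb_t,\ 2\rho,\ -b_yb_t),\ b_y^2,\ b_t\right),\\
\label{Sb}
&\left(b_x^2,\ b_y^2,\ b_t\right),\\
\label{Sc}
&\left(b_x^2,\ b_y^2,\ \bigl(\rho\pm\sqrt{1-b_x^2}\sqrt{1-b_y^2}\,\bigr)/(b_xb_y)\right),\\
\label{Sd}
&\left(b_x^2,\ q_\pm^2(b_x^2b_t^2+1-b_x^2,\ -2b_xb_t\rho,\ b_x^2-1+\rho^2),\ b_t\right),\\
\label{Se}
&\left(q_\pm^2(b_y^2b_t^2+1-b_y^2,\ -2b_yb_t\rho,\ b_y^2-1+\rho^2),\ b_y^2,\ b_t\right),\\
\label{Sf}
&\left(z_\pm,\ z_\mp,\ b\right),\qquad\textrm{included only when \eqref{exc} holds},
\end{align}
\end{subequations}
with $b_x\in\{l_x,u_x\}$, $b_y\in\{l_y,u_y\}$, and $b_t\in\{l_t,u_t\}$. An undefined or non-real expression contributes no point. Then
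\[
\min_S\beta_{x|w}=l\qquad\textrm{and}\qquad\max_S\beta_{x|w}=u.
\]
\end{proposition}

The proof, in Appendix~\ref{ap:3}, uses nothing but the definitions of $f$ and $\Omega$. Each of the first five lines gives at most eight points, so $|S|\leq42$.

Lines \eqref{Sa}--\eqref{Se} are KOA's (7a) and (7d)--(7g), with two misprints repaired. Their (7e) omits the squares on its first two entries, and their (7g) has $b_x$ in place of $b_y$ inside $q^2_\pm$. The substantive difference is that, instead of \eqref{Sf}, their (7b) and (7c) list the \emph{diagonal points}
\begin{equation}
\label{diag}
\left(\frac{\rho\pm1}{b_t\pm1},\ \frac{\rho\pm1}{b_t\pm1},\ b_t\right),
\end{equation}
with the same sign throughout. Let $S_0$ be the set of feasible points of the forms \eqref{Sa}--\eqref{Se} and \eqref{diag}. The next proposition, proved in Appendix~\ref{ap:4}, says when the original conclusion can be relied on.

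\begin{proposition}
\label{prop4}
Fix $\rho$, $l_t$, and $u_t$. If \eqref{exc} fails, then $\min_{S_0}\beta_{x|w}=l$ and $\max_{S_0}\beta_{x|w}=u$ for all $l_x,u_x,l_y,u_y$ with $\Omega$ nonempty. If \eqref{exc} holds, then one of these equalities is false for some such $l_x,u_x,l_y,u_y$.
\end{proposition}

\section{Application}
\label{app}
We apply both lists to an example that can be checked by hand. Two observations hold whenever $0<u_t<\rho<1$. First, \eqref{nonline} and the Cauchy--Schwarz inequality give
\[
\rho\leq u_trs+\sqrt{AB}\leq\sqrt{u_t^2r^2+A}\,\sqrt{s^2+B}=\sqrt{1-(1-u_t^2)r^2}
\]
on $\Omega$, and likewise with $r$ and $s$ exchanged. Hence
\begin{equation}
\label{cap}
\max(r^2,s^2)\leq\frac{1-\rho^2}{1-u_t^2}<1.
\end{equation}
Second, the points \eqref{diag} have $C=\mp A$, while $C\geq\rho-u_t>0$ on $\Omega$. So every feasible diagonal point has $f=1$.

Now take $\sigma_y/\sigma_x=1$ and
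\[
\rho=\tfrac45,\qquad l_x=l_y=\tfrac1{20},\qquad u_x=u_y=\tfrac9{10},\qquad l_t=-\tfrac23,\qquad u_t=\tfrac23.
\]
By \eqref{cap}, feasible points have $r^2,s^2\leq0.648$, so they never reach $u_x$ or $u_y$. Each feasible point of the forms \eqref{Sa}--\eqref{Se} therefore has $r$ or $s$ equal to $1/20$, and so $rs\leq1/20$. This bound also holds if KOA's misprints are read literally: their (7g) still has $s=b_y$, and their (7e) is feasible only with $r^2=s^2=1/20$. At all these points $C\geq\frac45-\frac1{30}=\frac{23}{30}$, and \eqref{nonline} gives
\[
C\leq\frac CA=f\leq\frac BC\leq\frac1C.
\]
On either reading, then, every candidate of KOA has $\frac{23}{30}\leq\beta_{x|w}\leq\frac{30}{23}$.

However, the choices $(r,s,t)=(\frac35,\frac45,\frac23)$ and $(\frac45,\frac35,\frac23)$ are both feasible, with $C=\sqrt{AB}=\frac{12}{25}$. Their slopes are
\[
\frac34<\frac{23}{30}\qquad\textrm{and}\qquad\frac43>\frac{30}{23}.
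\]
Thus KOA's Proposition 2.2 fails at both endpoints. By Proposition~\ref{prop2}, each of the two slopes is realized by data with $n=5$ and $p=2$.

For the corrected list we find $c^2=44/125$, $z_+\approx0.5777$, and $z_-\approx0.1664$. Both points \eqref{Sf} are feasible, and Proposition~\ref{prop3} gives
\[
[l,u]=\left[\frac{c}{1-z_-},\ \frac{c}{1-z_+}\right]\approx[0.712,\ 1.405].
\]

\section{Discussion}
\label{disc}
We close with three remarks on the correction. None is used in the proofs.

\subsection{The multiplier condition}
KOA optimize $f$ along a curve on which $t$ is fixed and $C^2=AB$, and they conclude that $r=s$ at a stationary point. Stationarity in fact requires
\[
t\,(r^2B+s^2A)=2rsC.
\]
With $r=s>0$ this forces $t=\rho=\pm1$. So for $|\rho|<1$ the diagonal points are not the stationary points that were sought.

\subsection{Earlier applications}
Every listed point is feasible, so the omission can only make a computed interval too short. Condition \eqref{exc} fails for $[l_t,u_t]=[-1,1]$, the choice made by \citet{BB} and \citet{KH}. It also fails for the two intervals reported in the text of KOA's case study, where $\rho=-0.11$ and $[l_t,u_t]$ is $[-1,1]$ or $[0,1]$. By Proposition~\ref{prop4}, the omission does not affect these uses.

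\subsection{Errors in variables}
When $C^2=AB$, the covariance matrix of $(x,y)$ is the sum of a rank-one matrix and a matrix whose correlation $t$ is restricted. This is the algebraic form of the errors-in-variables model with bounded error correlation, for which \citet{Erickson} studied bounds on the slope. The slopes at the points \eqref{Sf} are therefore closely related to his work, and we claim no priority for those two values.

\appendix
\section{Proof of Proposition~\ref{formula}}
\label{ap:1}
Center $x$ and $y$ and scale them to unit length. This divides the slope by $\sigma_y/\sigma_x$ and gives $|\hat x|=r$, $|\hat y|=s$, and $\langle\hat x,\hat y\rangle=rst$. The residuals $\tilde x=x-\hat x$ and $\tilde y=y-\hat y$ are orthogonal to $w$ and to constants, so
\begin{equation}
\label{gram}
|\tilde x|^2=A,\qquad|\tilde y|^2=B,\qquad\langle\tilde x,\tilde y\rangle=C.
\end{equation}
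The vector $\tilde x$ lies in the span of the regressors in \eqref{model}, so it is also orthogonal to the least-squares residual $\varepsilon$. Taking the inner product of \eqref{model} with $\tilde x$ gives $C=\beta_{x|w}A$.
\hfill$\square$

\section{Proof of Proposition~\ref{prop2}}
\label{ap:2}
By \eqref{gram}, inequality \eqref{nonline} is the Cauchy--Schwarz inequality for $\tilde x$ and $\tilde y$. For the converse, choose orthonormal mean-zero vectors $w_1,\dots,w_p,v_1,v_2\in\mathbb R^n$. The unit vectors
\[
x=rw_1+\sqrt A\,v_1,\qquad
y=st\,w_1+s\sqrt{1-t^2}\,w_2+\frac{C}{\sqrt A}\,v_1+\sqrt{B-\frac{C^2}{A}}\,v_2
\]
have the required statistics.
\hfill$\square$

\section{Proof of Proposition~\ref{prop3}}
\label{ap:3}
Let $\lambda$ be either the minimum or the maximum of $f$ on $\Omega$. Among the feasible points with $f=\lambda$, which form a compact set, choose the one with $(s,t,r)$ lexicographically least. Since $S\subset\Omega$, it suffices to show that this point is in $S$. Our choice has two consequences:
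\begin{enumerate}
\item[(i)] $f$ does not take values on both sides of $\lambda$ on $\Omega$;
\item[(ii)] no feasible move lowers $(s,t,r)$ lexicographically and keeps $f=\lambda$.
\end{enumerate}
Call a coordinate \emph{free} if it lies strictly between its bounds in \eqref{box}.

\medskip
\noindent\emph{Case 1: $C^2<AB$.}
Any free coordinate can be moved slightly in both directions. Now $f$ is affine in $s$ and affine in $t$. If either were free, $f$ would be constant in it by (i), and lowering it would contradict (ii). So $s=b_y$ and $t=b_t$. If $r$ is not free we have \eqref{Sb}. If $r$ is free then
\[
0=A^2\,\partial f/\partial r=-st\,r^2+2\rho r-st.
\]
Here $st\neq0$, since otherwise $\rho=0$ and $f$ is constant in $r$, contrary to (ii). This gives \eqref{Sa}.

\medskip
\noindent\emph{Case 2: $C^2=AB$ and $t$ is free.}
We have $rs\neq0$, since otherwise lowering $t$ would leave $A$, $B$, and $C$ unchanged, contrary to (ii). So, for a fixed choice of sign,
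\[
t=\frac{\rho\mp\sqrt{AB}}{rs},\qquad f=\pm\sqrt{B/A}.
\]
If $r$ or $s$ were free, we could move it slightly in both directions and stay feasible by recomputing $t$ from the first formula. The second formula is strictly monotonic in $r$ and in $s$, so this would contradict (i). Neither is free, and we have \eqref{Sc}.

\medskip
\noindent\emph{Case 3: $C^2=AB$ and $t=b_t$.}
If one of $r,s$ is not free, then $C^2=AB$ is a quadratic equation in the other, with positive leading coefficient. Solving it gives \eqref{Sd} or \eqref{Se}.

Suppose that both are free. Replacing $(s,t)$ by $(s/k,kt)$ with $k$ slightly above $1$ preserves $A$ and $C$ and increases $B$. By (ii), $kt$ must violate its bounds, so
\begin{equation}
\label{outer}
t=u_t>0\qquad\textrm{or}\qquad t=l_t<0.
\end{equation}

Since $C^2=AB>0$, we have $\lambda\neq0$ and $(A,B)=(C/\lambda,C\lambda)$. For $(\mu,z)$ near $(\lambda,C)$, the numbers $r'=\sqrt{1-z/\mu}$ and $s'=\sqrt{1-z\mu}$ are within the bounds for $r$ and $s$. If $\rho-z=r's't$, then $(r',s',t)$ is feasible and has $f=\mu$. Both sides of this equation are near $rst\neq0$, so it is equivalent to
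\[
Q_\mu(z):=(\rho-z)^2-t^2(1-z/\mu)(1-z\mu)=0.
\]
We know that $Q_\lambda(C)=0$. If this root were simple, $Q_\lambda$ would change sign at $C$. Then $Q_\mu$ would have a root near $C$ for every $\mu$ near $\lambda$, contrary to (i). Hence
\[
Q_\lambda(z)=(1-t^2)(z-C)^2.
\]
If $t^2=1$ then every $z$ is a root, and increasing $|z|$ with $\mu=\lambda$ lowers $s'$, contrary to (ii). So $t^2<1$. Setting $z=0$ gives $\rho^2-t^2=(1-t^2)C^2$, that is,
\begin{equation}
\label{key}
1-\rho^2=(1-t^2)(1-C^2).
\end{equation}

It remains to read off the point. Both factors in \eqref{key} lie in $(0,1)$, so $\max(|t|,|C|)<|\rho|<1$. From $|\rho-C|=rs|t|<|\rho|$ we see that $C$ has the sign of $\rho$. Since $|C|<|\rho|$, so does $rst=\rho-C$. With \eqref{outer} and \eqref{key}, this shows that \eqref{exc} holds and that $t=b$, $C=c$, and $rs=m$. Finally, $AB=c^2$ gives $r^2+s^2=1+m^2-c^2$. Thus $\{r^2,s^2\}=\{z_+,z_-\}$, which is \eqref{Sf}.
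\hfill$\square$

\section{Proof of Proposition~\ref{prop4}}
\label{ap:4}
If \eqref{exc} fails then $S\subset S_0\subset\Omega$, and Proposition~\ref{prop3} applies.

Suppose that \eqref{exc} holds. Negating $\rho$ and $t$, together with the interval for $t$, negates $f$ and respects the definitions of $\Omega$ and $S_0$. So we may assume $0<u_t<\rho<1$. Take $l_x=l_y=0$, and take $u_x^2=u_y^2$ strictly between $(1-\rho^2)/(1-u_t^2)$ and $1$. By \eqref{cap}, each point of $S_0$ of the forms \eqref{Sa}--\eqref{Se} has $rs=0$, and hence $f=\rho/A\geq\rho$. The diagonal points of $S_0$ have $f=1$, as shown in Section~\ref{app}. Thus $f\geq\rho$ on $S_0$.

Now let $t=u_t$ and $r=u_ts$ with $s>0$ small. This point is feasible, because $C^2\to\rho^2<1$ and $AB\to1$ as $s\to0$. It has $f=(\rho-r^2)/(1-r^2)<\rho$. Therefore $l<\min_{S_0}\beta_{x|w}$.
\hfill$\square$

\end{document}
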